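# Reweighted Smoothing Level Methods and the Cost of Reusing a Metric in Two-Stage Stochastic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** The modified uniform smoothing level (MUSL) method of Tang, He and Wang (Mathematics, 8: 265, 2020) smooths a two-stage program with one fixed quadratic form, or metric, on the second-stage prices. We ask how often this metric should be changed. Consider programs whose first-stage decision lies in the unit simplex of $\mathbb R^n$ and whose second-stage prices lie in $[-1,1]^n$. A deterministic method solves each quadratically smoothed scenario problem $N$ times, using at most $K\le N$ adaptively chosen metrics. We prove that the best worst-case error is of order $1/\sqrt{KN}$, up to a factor $O(\ln n)$, provided that $n\ge 32K(N+1)(N+2)$. The upper bound holds in every dimension. It is attained by a reweighted smoothing level (RSL) method, which solves one master subproblem per iteration and certifies its accuracy. The lower bound allows arbitrary positive semidefinite matrices in each scenario, and arbitrary changes of the smoothing parameters and prox-centers. The upper bound is applied to network planning with random demand.

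**Keywords:** stochastic programming; bundle-level method; smoothing; area convexity; oracle complexity

## 1. Introduction

Many planning problems require a budget to be divided before demand is known. An example is the network model of Sen, Doverspike and Cosares [1], which motivates the work of Tang, He and Wang [2]. A provider distributes a capacity $b$ among $n$ links with existing capacities $c\ge0$. Link $j$ receives $bx_j$, where
$$x\in\mathbb S:=\Big\{x\in\mathbb R^n_+:\ \sum_j x_j\le1\Big\}.$$
A demand $d_i\ge0$ is then observed for each pair $i$ of terminals. It is routed along paths whose 0–1 incidence vectors form a set $\mathcal P_i$. By linear programming duality, the least amount of unserved demand is
$$Q(x,d)=\max_{\pi\in[0,1]^n}\Big\{\sum_i d_i\min\big\{1,\min_{a\in\mathcal P_i}\langle a,\pi\rangle\big\}-\langle\pi,c+bx\rangle\Big\}.\tag{1}$$
The link prices $\pi_j$ may be restricted to $[0,1]$ because truncating them at 1 does not decrease the objective. The provider minimizes the expectation of (1).

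More generally, we consider two-stage programs with finitely many scenarios of probabilities $\mu_s>0$:
$$\min_{x\in X}\ \hat f(x)+\sum_s\mu_sQ_s(x),\qquad Q_s(x)=\max_{\pi\in\Pi_s}\{\langle\pi,T_sx\rangle-g_s(\pi)\}.\tag{2}$$
Here $X\subseteq\mathbb S$ and $\Pi_s$ are nonempty, compact and convex, and $\hat f$ and $g_s$ are convex and continuous. As in (1), the decisions are bounded in the $\ell_1$ norm and the prices are naturally measured in the $\ell_\infty$ norm.

Level methods [3,4] are a standard tool for (2). Lan [5] accelerated them and combined them with the smoothing technique of Nesterov [6], which Ahmed [7] had applied to recourse functions. The modified accelerated prox-level (MAPL) and MUSL methods of [2], like the methods of Chen et al. [8], need only one master subproblem per iteration. For two-stage programs, MUSL subtracts a multiple of $\|\pi\|_2^2$ from each scenario objective. It adjusts the multiple but keeps the quadratic form.

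On the network model, MAPL with an entropy prox-function reaches accuracy $\epsilon$ in $O(b^2\ln n/\epsilon^2)$ iterations. The guarantee for MUSL is of order at least $b\sqrt n/\epsilon$, because the price box has Euclidean diameter $\sqrt n$. For bilinear games between a box and a simplex, Sherman [9] removed such dimension factors by reweighting the quadratic form at every iteration.

Reweighting has a cost of its own. A change of the scalar multiple or of the prox-center affects, after rescaling, only the linear part of a scenario quadratic program. A change of the form gives that program a new Hessian, so factorizations computed for the old one no longer apply. This raises the following question.

*What accuracy can be reached with $N$ rounds of scenario solves if only $K$ different quadratic forms may be used?*

Our answer has three parts. First, we present the RSL method, which keeps each form for $B$ iterations. On normalized problems it needs $O(\sqrt B\ln(n+1)/\epsilon)$ iterations and $1+O(\ln(n+1)/(\sqrt B\epsilon))$ forms (Theorem 1). Second, in dimension of order $KN^2$, every deterministic method that accesses the scenarios through quadratically smoothed subproblems has error at least $1/(8\sqrt{K(N+1)})$ on some normalized linear program with two scenarios (Theorem 2). Third, these bounds match up to a factor $O(\ln n)$ for every $1\le K\le N$ (Theorem 3). In particular, a few well-chosen reweightings cannot give the accelerated rate in high dimension.

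Section 2 reviews related work. Section 3 presents the RSL method and its complexity, and Section 4 proves the lower bound. Section 5 applies both results to two-stage programs, and Section 6 concludes.

## 2. Related Work

Throughout, $\|\cdot\|$ is the Euclidean norm and $\circ$ is the entrywise product. Absolute values, squares, square roots and inequalities of vectors and matrices are entrywise.

### 2.1. The MUSL Method and the Smoothing Oracle

The structured problem of [2,5] is
$$f^*:=\min_{x\in X}f(x),\qquad f(x)=\max_{y\in Y}h(y,x),\qquad h(y,x)=\hat f(x)+\langle Ax,y\rangle-\hat g(y).\tag{3}$$
The sets $X$ and $Y$ are nonempty, compact and convex, and the functions $\hat f$ and $\hat g$ are convex and continuous. We assume that, for some $G>0$,
$$X\subseteq\mathbb S,\qquad Y\subseteq[-G,G]^m,\qquad M:=\max_j\sum_i|A_{ij}|>0.\tag{4}$$
A *metric* is a symmetric positive semidefinite matrix $H$. For $\eta\ge0$, the smoothing oracle returns some
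$$y=\mathcal O(x,\eta,H)\in\operatorname*{Argmax}_{y\in Y}\{h(y,x)-\eta\langle y,Hy\rangle\},$$
together with $\hat g(y)$. Every answer gives a cut $h(y,\cdot)\le f$. A call with $\eta=0$ evaluates $f(x)$ and needs no new metric.

With a quadratic prox-function on $Y$, MUSL uses a single $H$. It repeatedly calls a gap reduction procedure, which improves the upper bound, finds an empty level set, or doubles an estimate of the size of $Y$. We keep this outer structure.

### 2.2. Area Convexity and Lower Bounds

A function that is 1-strongly convex in the $\ell_\infty$ norm has range $\Omega(n)$ on the cube [10]. This obstructs the usual analysis of smoothing, but it is not an oracle lower bound. Sherman's area convexity [9] avoids the obstruction by a joint regularizer. In the form used in [11,12], it is $\langle|A|x,y^2\rangle$ plus a multiple of the entropy of $x$. Jambulapati and Tian [12] obtain $O(M\ln n/\epsilon)$ matrix–vector products when $Y$ is the unit box and $\hat f,\hat g$ are linear.

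Our weights and the linear term in our prox-function come from this regularizer, and the case $B=1$ of Theorem 1 should be regarded as a level-method adaptation of [9,12]. The shifted entropy and the aggregated half-space come from [4]. The new part of the upper bound is the analysis of outdated weights, which need not be within a constant factor of the current ones. A related idea for Newton-type methods is the use of lazy Hessians [13].

With a fixed Euclidean smoothing, the recent Steiner-point level method of Loginov et al. [14] gives $\tilde O(n^{1/3}(b/\epsilon)^{2/3})$ oracle calls for the network model, which is still polynomial in $n$. Woodworth and Srebro [15] proved lower bounds for proximal oracles in one Euclidean metric. Our lower bound uses a resisting oracle, as in [15,16], but must also resist metrics chosen after earlier answers have been seen. We know of no earlier result that determines the dependence on the number of metrics.

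## 3. The Reweighted Smoothing Level (RSL) Method

For $x\in\mathbb S$ and $y\in\mathbb R^m$, put
$$z=x+\tfrac1n\mathbf 1,\qquad \omega(x)=\sum_jz_j\ln(nz_j),\qquad H(z)=\operatorname{diag}(|A|z),\qquad\varphi(y)=|A|^Ty^2.$$
Then $\langle y,H(z)y\rangle=\langle z,\varphi(y)\rangle$. For an iterate $x_k$ we write $z_k=x_k+\frac1n\mathbf 1$ and $r_k=\sqrt{z_k}$.

Fix an integer $B\ge1$ and $\lambda,\theta\in(0,1)$. The gap reduction procedure receives a point $p\in X$, a lower bound $\mathrm{lb}<f(p)$ on $f^*$, and an estimate $\tilde G>0$ of $G$.

**The RSL gap reduction procedure:** $(p^+,\mathrm{lb}^+,\tilde G^+)=\mathcal G_{\rm RSL}(p,\mathrm{lb},\tilde G)$

**Step 0: (Initialization)** Set $\bar f_0=f(p)$ and $\ell=\lambda\,\mathrm{lb}+(1-\lambda)\bar f_0$. Set $d_0=\omega$, $x_0=x_0^u=\operatorname{argmin}_X\omega$, $X_0'=X$ and $k=1$.

**Step 1: (Update metric and level set)** Set $a=B\lfloor(k-1)/B\rfloor$ and
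$$x_k^l=\tfrac{k-1}{k}x_{k-1}^u+\tfrac1kx_{k-1},\qquad y_k=\mathcal O\Big(x_k^l,\ \frac1{k\sqrt B\,\tilde G},\ H(z_a)\Big).$$
If $\|y_k\|_\infty>\tilde G$, stop with $(p,\mathrm{lb},2\tilde G)$. Otherwise set $\underline X_k=\{x\in X_{k-1}':h(y_k,x)\le\ell\}$.

**Step 2: (Update prox-center and lower bound)** If $\underline X_k=\emptyset$, stop with $(p,\ell,\tilde G)$. Otherwise set
$$d_k(x)=\omega(x)+\frac{\langle\varphi(y_{a+1}),x\rangle}{64BM\tilde G^2},\qquad x_k=\operatorname*{argmin}_{x\in\underline X_k}d_k(x).$$

**Step 3: (Update upper bound)** Set $x_k^u=\frac{k-1}{k}x_{k-1}^u+\frac1kx_k$ and $\hat y_k=\mathcal O(x_k^u,0,H(z_a))$.

- **(3a)** If $f(x_k^u)\le\ell+\theta(\bar f_0-\ell)$, stop with $(x_k^u,\mathrm{lb},\tilde G)$.
- **(3b)** Otherwise, if $\|\hat y_k\|_\infty>\tilde G$, stop with $(p,\mathrm{lb},2\tilde G)$.

**Step 4: (Update localizer)** With $\overline X_i=\{x\in X:\langle\nabla d_i(x_i),x-x_i\rangle\ge0\}$, choose a closed convex set $X_k'$ such that
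$$\underline X_k\subseteq X_k'\subseteq\overline X_k\cap\overline X_a.$$

**Step 5: (Loop)** Increase $k$ by one and go to Step 1.

Three features of the procedure deserve comment. First, the metric and the prox-function are constant during each *epoch* of $B$ iterations. Second, the localizer retains the half-space $\overline X_a$ from the start of the epoch, which controls how far the iterates drift from the weights in use. Third, with $X_k'=\overline X_k\cap\overline X_a$, the master subproblem has only three constraints besides $x\in X$.

The next two lemmas are proved in Appendix A.

**Lemma 1.** *The procedure $\mathcal G_{\rm RSL}$ has the following properties.*

a. *If it stops at Step 2, then $f^*>\ell$.*

b. *Whenever $x_k$ is computed, $\underline X_k\subseteq\overline X_k\cap\overline X_{k-1}\cap\overline X_a$. In particular, Step 4 is well defined.*

c. *If it stops at Step 2 or 3a, then $f(p^+)-\mathrm{lb}^+\le q(f(p)-\mathrm{lb})$, where $q=\max\{\lambda,1-\lambda(1-\theta)\}$. If it stops at Step 1 or 3b, then $\tilde G<G$.*

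**Lemma 2.** *Let $x,x'\in\mathbb S$, $r=\sqrt{x+\mathbf 1/n}$ and $r'=\sqrt{x'+\mathbf 1/n}$.*

a. *We have $0\le\omega(x)\le2\ln(n+1)$ and $\omega(x')-\omega(x)-\langle\nabla\omega(x),x'-x\rangle\ge\|r'-r\|^2$.*

b. *If $\|u\|_\infty\le1$, then $|\langle u,x'-x\rangle|\le2\|r\circ u\|\,\|r'-r\|+\|r'-r\|^2$.*

c. *Suppose that $M=1$ and $y,y'\in[-1,1]^m$, and put $e=\sqrt{\varphi(y'-y)}$. Then*
$$0\le\varphi(y)\le\mathbf 1,\qquad \|e\|_\infty\le2,\qquad|A^T(y'-y)|\le e,\qquad|\varphi(y')-\varphi(y)|\le2e.$$

The following proposition shows that keeping a metric for $B$ iterations costs only a factor $\sqrt B$. Put
$$L_n:=128\ln(n+1)+3.$$

**Proposition 1.** *Under (3) and (4), the procedure $\mathcal G_{\rm RSL}$ stops after at most*
$$\Big\lceil\frac{L_nM\tilde G\sqrt B}{\lambda\theta\Delta_0}\Big\rceil$$
*iterations, where $\Delta_0=f(p)-\mathrm{lb}$.*

**Proof.** Suppose that $x_1,\dots,x_N$ have been computed. We claim that
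$$h(y,x_N^u)-\ell\le\frac{L_nM\tilde G\sqrt B}{N}\qquad\text{for all }y\in Y\text{ with }\|y\|_\infty\le\tilde G.\tag{5}$$
This suffices. If $N$ is the stated bound, then either $\|\hat y_N\|_\infty>\tilde G$, or (5) gives $f(x_N^u)-\ell\le\lambda\theta\Delta_0=\theta(\bar f_0-\ell)$. In both cases the procedure stops at Step 3.

The iterates $x_k$ are unchanged if $y$, $A$ and $h$ are divided by $\tilde G$, $M$ and $M\tilde G$, respectively. We may therefore assume $M=\tilde G=1$. Put $\beta=B^{-1/2}$ and $\tau=1/(64B)$, and let $y_{N+1}$ denote the point $y$ in (5). Then $y_1,\dots,y_{N+1}\in[-1,1]^m$.

Let $J=\lceil N/B\rceil$, let $a_t=(t-1)B$ for $1\le t\le J$, and let $a_{J+1}=N$. Epoch $t$ consists of the indices $I_t=\{a_t+1,\dots,a_{t+1}\}$. Put $\varphi_0=0$ and
$$w_t=z_{a_t},\qquad\varphi_t=\varphi(y_{a_t+1})\qquad(1\le t\le J+1).$$
Epoch $t$ uses the quadratic form $V_t(\cdot)=\langle w_t,\varphi(\cdot)\rangle$ and the prox-function $D_t=\omega+\tau\langle\varphi_t,\cdot\rangle$. With $D_0=\omega$, we have $d_{a_t}=D_{t-1}$. Finally, define
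$$v_k=\sqrt{V_t(y_{k+1}-y_k)}\quad(k\in I_t),\qquad E_t=\sum_{k\in I_t}v_k^2,\qquad E=\sum_{t=1}^JE_t.$$

*(i) The dual recursion.* Let $\Phi_k(\cdot)=\sum_{i=1}^k(h(\cdot,x_i)-\ell)$, and let $k\in I_t$. Since $kx_k^l=\sum_{i=1}^{k-1}x_i+x_{k-1}$, the point $y_k$ maximizes
$$\Phi_{k-1}(\cdot)+h(\cdot,x_{k-1})-\beta V_t(\cdot)$$
over $Y$. The first two terms are concave, so the value at $y_{k+1}$ is at most the value at $y_k$ minus $\beta v_k^2$. Together with $h(y_k,x_k)\le\ell$, this gives
$$\Phi_k(y_{k+1})-\Phi_{k-1}(y_k)\le\langle A(x_k-x_{k-1}),y_{k+1}-y_k\rangle+\beta\big[V_t(y_{k+1})-V_t(y_k)\big]-\beta v_k^2.$$
Summing over $k$, we obtain
$$\Phi_N(y)\le U_1+\beta U_2-\beta E,\tag{6}$$
where
$$U_1=\sum_{k=1}^N\langle A(x_k-x_{k-1}),y_{k+1}-y_k\rangle,\qquad U_2=\sum_{t=1}^J\langle w_t,\varphi_{t+1}-\varphi_t\rangle.$$

*(ii) Movement within an epoch.* For $1\le t\le J$, define
$$R_t=\max_{k\in I_t}\|r_k-r_{a_t}\|,\qquad\kappa_t=\|r_{a_t}\circ(\varphi_t-\varphi_{t-1})\|,$$
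$$\delta_t=D_t(x_{a_{t+1}})-D_t(x_{a_t})+4\tau^2\kappa_t^2,\qquad\delta=\sum_{t=1}^J\delta_t.$$
Let $k\in I_t$ and $\rho=\|r_k-r_{a_t}\|$. Since $x_k\in\overline X_{a_t}$, Lemma 2a gives $D_{t-1}(x_k)-D_{t-1}(x_{a_t})\ge\rho^2$. As $\|\varphi_t-\varphi_{t-1}\|_\infty\le1$, Lemma 2b yields
$$D_t(x_k)-D_t(x_{a_t})\ge(1-\tau)\rho^2-2\tau\kappa_t\rho\ge\tfrac12\rho^2-4\tau^2\kappa_t^2.\tag{7}$$
If also $k-1\in I_t$, then $x_k\in\overline X_{k-1}$ gives
$$D_t(x_k)-D_t(x_{k-1})\ge\|r_k-r_{k-1}\|^2.\tag{8}$$
Add (7) for one index to (8) for all later indices in the epoch. Doing so for an index attaining $R_t$, and then for the first index of the epoch, shows that
$$R_t^2\le2\delta_t,\qquad\sum_{k\in I_t}\|r_k-r_{k-1}\|^2\le2\delta_t.\tag{9}$$

*(iii) The cost of outdated weights.* Let $k\in I_t$ and $e=\sqrt{\varphi(y_{k+1}-y_k)}$, so that $\|r_{a_t}\circ e\|=v_k$. We have
$$x_k-x_{k-1}=(r_k-r_{k-1})\circ\big[2r_{a_t}+(r_k-r_{a_t})+(r_{k-1}-r_{a_t})\big].$$
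By Lemma 2c, the $k$-th term of $U_1$ is at most $\|r_k-r_{k-1}\|(2v_k+4R_t)$. The Cauchy–Schwarz inequality, $|I_t|\le B$ and (9) give
$$U_1\le2\sqrt{2\delta E}+8\sqrt B\,\delta.\tag{10}$$

*(iv) The cost of changing the weights.* By Lemma 2c and the triangle inequality for the seminorm $\sqrt{V_t}$,
$$\|r_{a_t}\circ(\varphi_{t+1}-\varphi_t)\|\le2\sum_{k\in I_t}v_k\le2\sqrt{BE_t}.\tag{11}$$
Hence $\kappa_{t+1}\le2\sqrt{BE_t}+R_t$ for $t<J$. Since $\kappa_1^2\le\|z_0\|_1\le2$, it follows from (9) that
$$\sum_t\kappa_t^2\le2+8BE+4\delta.\tag{12}$$
Summation by parts gives
$$U_2=\langle w_{J+1},\varphi_{J+1}\rangle-\langle w_1,\varphi_1\rangle-\sum_t\langle w_{t+1}-w_t,\varphi_t\rangle-\sum_t\langle w_{t+1}-w_t,\varphi_{t+1}-\varphi_t\rangle.$$
The boundary terms contribute at most 2. By the definition of $\delta$, the first sum satisfies
$$\tau\sum_t\langle w_{t+1}-w_t,\varphi_t\rangle=\delta-4\tau^2\sum_t\kappa_t^2-\omega(x_N)+\omega(x_0).$$
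By Lemma 2b, (9) and (11), the second sum has absolute value at most
$$\sum_t\big(4R_t\sqrt{BE_t}+R_t^2\big)\le4\sqrt{2B\delta E}+2\delta.$$
Using (12) and $\tau=1/(64B)$, we conclude that
$$\begin{aligned}U_2&\le2+\frac{2\ln(n+1)-\delta}{\tau}+4\tau(2+8BE+4\delta)+4\sqrt{2B\delta E}+2\delta\\&\le BL_n-61B\delta+\tfrac12E+4\sqrt{2B\delta E}.\end{aligned}\tag{13}$$

Substituting (10) and (13) into (6) gives
$$\sqrt B\,\Phi_N(y)\le BL_n-53B\delta-\tfrac12E+6\sqrt{2B\delta E}\le BL_n,$$
because $\delta\ge0$ and $6\sqrt{2B\delta E}\le36B\delta+\frac12E$. Since $x_N^u$ is the average of $x_1,\dots,x_N$, convexity gives $N(h(y,x_N^u)-\ell)\le\Phi_N(y)$. This proves (5). $\square$

We can now state the complete method.

**Algorithm 1: The RSL method.**

**Parameters:** A tolerance $\epsilon>0$, an integer $B\ge1$, an estimate $\tilde G_1>0$, and $\lambda,\theta\in(0,1)$.

**Step 0: (Initialization)** Choose $p_0\in X$ and obtain $y^0\in\operatorname{Argmax}_Yh(\cdot,p_0)$. Choose $p_1\in\operatorname{Argmin}_Xh(y^0,\cdot)$, evaluate $f(p_1)$, and set $\mathrm{lb}_1=h(y^0,p_1)$ and $i=1$.

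**Step 1: (Stopping test)** If $\Delta_i:=f(p_i)-\mathrm{lb}_i\le\epsilon$, return $p_i$ and $\mathrm{lb}_i$.

**Step 2: (Gap reduction)** Set $(p_{i+1},\mathrm{lb}_{i+1},\tilde G_{i+1})=\mathcal G_{\rm RSL}(p_i,\mathrm{lb}_i,\tilde G_i)$.

**Step 3: (Loop)** Increase $i$ by one and go to Step 1.

The method uses the entries of $A$, but it does not need to know $G$. Each call of $\mathcal G_{\rm RSL}$ is a *phase*. Following [2,5], a phase is *non-significant* if it doubles $\tilde G$, and *significant* otherwise.

**Theorem 1.** *Assume (3) and (4), and put*
$$\bar G=\max\{\tilde G_1,2G\},\qquad\Lambda=\frac{2-q}{(1-q)\lambda\theta}\cdot\frac{L_nM\bar G}{\epsilon}.$$
*The RSL method returns $p\in X$ and $\mathrm{lb}\le f^*$ with $f(p)-\mathrm{lb}\le\epsilon$. Moreover:*

1. *The numbers of non-significant and significant phases are at most, respectively,*
$$S_1=\max\{0,\lceil\log_2(G/\tilde G_1)\rceil\},\qquad S_2=\max\{0,\lceil\log_{1/q}(4MG/\epsilon)\rceil\}.$$
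2. *The total number of iterations of $\mathcal G_{\rm RSL}$ is at most $S_1+S_2+\Lambda\sqrt B$. Each iteration, and the initialization, makes at most two oracle calls.*
3. *The number of distinct metrics is at most $1+\Lambda/\sqrt B$.*

**Proof.** The lower bounds are valid by Lemma 1a.

(1) Let $y^1$ maximize $h(\cdot,p_1)$. Since $h(y^1,p_0)\le h(y^0,p_0)$,
$$\Delta_1=h(y^1,p_1)-h(y^0,p_1)\le\langle A(p_1-p_0),y^1-y^0\rangle\le4MG.$$
Both counts now follow from Lemma 1c.

(2) All estimates $\tilde G_i$ are at most $\bar G$, and $\Delta_i>\epsilon$ in every executed phase. The estimates in successive non-significant phases double and are smaller than $G$, so their sum is at most $\bar G$. The gaps in successive significant phases decrease by at least the factor $q$. Thus
$$\sum_i\frac{\tilde G_i}{\Delta_i}\le\frac{\bar G}{\epsilon}\Big(1+\frac1{1-q}\Big).$$
If phase $i$ has $N_i$ iterations, Proposition 1 gives $\sum_i(N_i-1)\le\Lambda\sqrt B$.

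(3) All phases start with the same metric $H(z_0)$. Phase $i$ uses at most $(N_i-1)/B$ further metrics. $\square$

## 4. A Lower Bound for Methods with Few Metrics

Let $\mathcal F_n$ be the class of programs (2) with $X=\mathbb S$, $\hat f=0$, $T_s=I$, polytopes $\Pi_s\subseteq[-1,1]^n$ and convex piecewise linear functions $g_s$.

An *$(N,K)$-method* is a deterministic method that knows $n$ and the probabilities, and accesses the scenarios in $N$ rounds. In each round it chooses, for every $s$, a vector $x^s\in\mathbb R^n$, a number $\eta^s\ge0$ and a symmetric positive semidefinite matrix $H^s$. It receives some
$$\pi^s\in\operatorname*{Argmax}_{\pi\in\Pi_s}\{\langle\pi,x^s\rangle-g_s(\pi)-\eta^s\langle\pi,H^s\pi\rangle\}\tag{14}$$
and the value $g_s(\pi^s)$. All choices may depend on earlier answers, but at most $K$ distinct metrics $(H^s)_s$ may be used. The method then outputs $\hat x\in\mathbb S$. Its error is the supremum of $f(\hat x)-f^*$ over $\mathcal F_n$ and over admissible answers.

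Since $x^s$ is unrestricted, (14) includes smoothing around any prox-center $\bar\pi^s$: one adds $2\eta^sH^s\bar\pi^s$ to $x^s$. The model therefore also covers primal–dual methods with quadratic proximal steps on the prices.

The proof compares blocks of coordinates by a squared Gelfand width. Fix an integer $\nu\ge1$. A *block* is a set $C$ of $16\nu$ coordinates, and $\mathbb R^C$ is the space of vectors supported on it. For a metric $H$, define
$$\gamma_H(C)=\min_{\substack{F\subseteq\mathbb R^C\\ \dim F=12\nu}}\ \max\{\langle u,Hu\rangle:u\in F,\ \|u\|_\infty\le1\}.$$
The minimum is over linear subspaces. It is attained, because the inner maximum is continuous on a compact Grassmannian.

**Lemma 3.** *Suppose that $\gamma_H(C)\le\gamma_H(C')$, and let $Z$ be a subspace of codimension at most $4\nu$. Then there are $u\in Z\cap\mathbb R^C$ and $\sigma\in Z\cap\mathbb R^{C'}$ such that*
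$$\|u\|_\infty\le1,\qquad\|\sigma\|_\infty\le1,\qquad\|u\|^2\ge8\nu,\qquad\langle u,Hu\rangle\le\langle\sigma,H\sigma\rangle.$$

**Proof.** Let $F$ attain $\gamma_H(C)$. Then $\dim(F\cap Z)\ge8\nu$. Take a vertex $u$ of the polytope $\{u\in F\cap Z:\|u\|_\infty\le1\}$. At least $8\nu$ of its coordinates equal $\pm1$, and $\langle u,Hu\rangle\le\gamma_H(C)$. The space $Z\cap\mathbb R^{C'}$ has dimension at least $12\nu$. It therefore contains some $\sigma$ with $\|\sigma\|_\infty\le1$ and $\langle\sigma,H\sigma\rangle\ge\gamma_H(C')$. $\square$

In the construction below, the vectors $u$ determine a direction of descent. Each is paired with a *mask* $\sigma$ that is at least as long in the current metric. The mask keeps the smoothed maximizer from revealing vectors introduced later.

**Theorem 2.** *Let $1\le K\le N$ and $n\ge32K(N+1)(N+2)$. For every $(N,K)$-method there are a program in $\mathcal F_n$, with two equally likely scenarios and $g_1=g_2=0$, and admissible answers for which*
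$$f(\hat x)-f^*\ge\frac1{8\sqrt{K(N+1)}}.$$

**Proof.** Put $\nu=N+1$ and $n'=16K\nu(\nu+1)$. The matrix $P=[I,-I,0]\in\mathbb R^{n'\times n}$ maps $\mathbb S$ onto the unit $\ell_1$ ball, and $P^T$ preserves the $\ell_\infty$ norm. A call $(x,\eta,H)$ for a price set $P^T\Pi$ is equivalent to the call $(Px,\eta,PHP^T)$ for $\Pi$. It therefore suffices to construct the instance on the unit $\ell_1$ ball of $\mathbb R^{n'}$.

Write $(x_t^s,\eta_t^s,H_t^s)$ for the calls in round $t$, and abbreviate $H_t=H_t^1$. Treat the output as an additional round $\nu$, with $x_\nu^s=\hat x$, $\eta_\nu^s=0$ and the metric of round $N$.

*(i) Allocation of blocks.* Divide the coordinates into $K(\nu+1)$ blocks, all initially free. Whenever a matrix $H$ appears as $H_t$ for the first time, reserve for it the $\nu$ free blocks with the largest values of $\gamma_H$. Then take one more free block as the new *working block*. A block that has been taken never becomes free again. There are enough blocks, since this happens at most $K$ times.

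The working block $C_t$ of round $t$ was still free just after the blocks of $H_t$ were reserved. Hence
$$\gamma_{H_t}(C_t)\le\gamma_{H_t}(C')\quad\text{for every block }C'\text{ reserved for }H_t.\tag{15}$$

*(ii) The answers.* We construct vectors $u_t,\sigma_t,a_t,\xi_t^1,\xi_t^2$ inductively. In round $t$, put $c_t=\sum_{i<t}\sigma_i$. Let $Z_t$ be the orthogonal complement of
$$x_t^1,\quad H_tc_t,\quad\text{and}\quad H_ta_i,\ u_i,\ \xi_i^1,\ \xi_i^2\quad(i<t).$$
Its codimension is at most $4\nu$. Choose a block $C_t'$ that is reserved for $H_t$ and has not yet been used. By (15), Lemma 3 applies to $H_t$, $C_t$, $C_t'$ and $Z_t$, and provides $u_t$ and $\sigma_t$. Set
$$a_t=c_t+\tfrac12(u_t+\sigma_t),\qquad\Pi_1^t=\operatorname{conv}\{a_1,\dots,a_t\},\qquad\Pi_2^t=\sum_{i\le t}[-\sigma_i,\sigma_i].$$
Answer with maximizers $\pi_t^s$ of (14) over $\Pi_s^t$, and put
$$\xi_t^s=x_t^s-2\eta_t^sH_t^s\pi_t^s.$$
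The final price sets are $\Pi_s=\Pi_s^\nu$. The masks have disjoint supports, all outside the working blocks, so both sets lie in $[-1,1]^{n'}$.

*(iii) Consistency.* The answer $\pi_t^s$ is admissible for the final instance if and only if
$$\langle\xi_t^s,\pi-\pi_t^s\rangle\le0\quad\text{for all }\pi\in\Pi_s.\tag{16}$$
This holds on $\Pi_s^t$ by construction. For $s=2$ it extends to $\Pi_2$, because every later mask is orthogonal to $\xi_t^2$.

For $s=1$, let $i>t$. Then
$$a_i-a_t=\tfrac12(\sigma_t-u_t)+\sum_{t<j<i}\sigma_j+\tfrac12(u_i+\sigma_i),$$
and all terms except the first are orthogonal to $\xi_t^1$. Write $\pi_t^1$ as a convex combination of $a_1,\dots,a_t$, with weight $\alpha\ge0$ on $a_t$. Since $\sigma_t-u_t\in Z_t$,
$$\begin{aligned}\langle\xi_t^1,\sigma_t-u_t\rangle&=-\eta_t^1\alpha\langle H_t(\sigma_t+u_t),\sigma_t-u_t\rangle\\&=-\eta_t^1\alpha\big(\langle\sigma_t,H_t\sigma_t\rangle-\langle u_t,H_tu_t\rangle\big)\le0.\end{aligned}$$
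Thus $\langle\xi_t^1,a_i\rangle\le\langle\xi_t^1,a_t\rangle\le\langle\xi_t^1,\pi_t^1\rangle$, which proves (16).

*(iv) The gap.* The objective is
$$f(x)=\tfrac12\max_t\langle a_t,x\rangle+\tfrac12\sum_t|\langle\sigma_t,x\rangle|.$$
Taking $t=\nu$ in the maximum gives $f(x)\ge\frac14\langle u_\nu,x\rangle$. Since $u_\nu\perp\hat x$, we have $f(\hat x)\ge0$.

Let $u=\sum_tu_t$. The vectors $u_t$ are mutually orthogonal, so $\langle u_t,u\rangle\ge8\nu$. Suppose that the $j$-th working block is used in $\nu_j$ rounds. On that block, $u$ has squared Euclidean norm at most $16\nu\nu_j$, and hence $\ell_1$ norm at most $16\nu\sqrt{\nu_j}$. The feasible point $x^\circ=-u/\|u\|_1$ is orthogonal to every mask. Therefore
$$f^*\le f(x^\circ)=\tfrac14\max_t\langle u_t,x^\circ\rangle\le-\frac1{8\sum_j\sqrt{\nu_j}}\le-\frac1{8\sqrt{K\nu}},\tag{17}$$
since there are at most $K$ working blocks and $\sum_j\nu_j=\nu$. $\square$

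**Remark 1.** The hard instance is a linear program with fixed recourse. Let the rows of $W^T$ list the normals in inequality descriptions of both price polytopes. For suitable vectors $q_s$ we then have $\Pi_s=\{\pi:W^T\pi\le q_s\}$, so $Q_s(x)=\min\{q_s^Ty:Wy=x,\ y\ge0\}$.

**Remark 2.** The middle bound in (17) shows that the timing of the changes also matters. A method that introduces all its $K$ metrics in the first $K$ rounds has error at least $1/(8(K+\sqrt{N+1}))$. For $K\le\sqrt N$, such an initial period of tuning does not improve the order $N^{-1/2}$.

## 5. Two-Stage Stochastic Programming and Network Planning

Problem (2) has the form (3), with $Y=\prod_s\Pi_s$, $\hat g(y)=\sum_s\mu_sg_s(\pi^s)$, and $A$ obtained by stacking the matrices $\mu_sT_s$. Thus $M$ is the largest expected $\ell_1$ norm of a column of the technology matrix, and $G$ bounds the individual prices. The call $\mathcal O(x,\eta,H(z))$ separates into the scenario problems
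$$\max_{\pi\in\Pi_s}\Big\{\langle\pi,T_sx\rangle-g_s(\pi)-\eta\sum_i(|T_s|z)_i\,\pi_i^2\Big\}.\tag{18}$$
The master needs only the expectations of $g_s(\pi^s)$, $T_s^T\pi^s$ and $|T_s|^T(\pi^s)^2$, together with $\max_s\|\pi^s\|_\infty$. No scenario multiplier is stored between iterations.

Let $\mathcal E_n(N,K)$ be the infimum of the errors of all $(N,K)$-methods on $\mathcal F_n$.

**Theorem 3.** *Let $1\le K\le N$. Then*
$$\frac1{8\sqrt{K(N+1)}}\le\mathcal E_n(N,K)\le\frac{115\,(128\ln(n+1)+3)}{\sqrt{KN}},$$
*where the upper bound holds for every $n$ and the lower bound holds for $n\ge32K(N+1)(N+2)$.*

**Proof.** The lower bound is Theorem 2. For the upper bound, put
$$B=\lceil N/K\rceil,\qquad\epsilon=\frac{81L_n\sqrt B}{N}\le\frac{115L_n}{\sqrt{KN}}.$$
If $\epsilon>4$, any feasible point suffices, since $|f|\le$ a constant plus a term varying by at most 2; more precisely, $|f(x)-f(x')|\le\|x-x'\|_1\le2$ on $\mathbb S$.

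Otherwise, run the RSL method with $\lambda=\theta=\frac12$ and $\tilde G_1=1$. By (18), each oracle call is one round. In Theorem 1 we may take $M=G=1$, which gives $S_1=0$, $\Lambda=40L_n/\epsilon$ and
$$S_2\le1+4\ln(4/\epsilon)\le16/\epsilon-3.$$
Since $L_n\ge32$, the number of rounds is at most
$$2+2\big(S_2+\Lambda\sqrt B\big)\le\frac{32+80L_n\sqrt B}{\epsilon}\le N.$$
The number of metrics is at most $1+40N/(81B)<1+K$, and hence at most $K$. $\square$

For the network model (1), take $T_s=-bI$ and $\Pi_s=[0,1]^n$, so that $M=b$ and $G=1$. The smoothing term in (18) becomes $\eta b\sum_j((x_a)_j+1/n)\pi_j^2$. Each link price is therefore smoothed according to the capacity assigned to that link by the prox-center $x_a$ at the start of the epoch. Theorem 1 gives the following result.

**Corollary 1.** *Consider the network model with finitely many demand scenarios, and let $0<\epsilon\le b$. With $\lambda=\theta=\frac12$ and $\tilde G_1=1$, the RSL method certifies an $\epsilon$-optimal allocation using*
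$$O\Big(\frac{b\sqrt B\,\ln(n+1)}{\epsilon}\Big)\text{ iterations}\qquad\text{and}\qquad1+O\Big(\frac{b\ln(n+1)}{\sqrt B\,\epsilon}\Big)\text{ metrics}.$$
*The constants are absolute. In particular, they do not depend on the paths, demands, existing capacities or number of scenarios.*

**Remark 3.** For $B=1$, Corollary 1 replaces the factor $\sqrt n$ in the MUSL guarantee by $\ln(n+1)$. For $B=\lceil b/\epsilon\rceil$, it gives $(b/\epsilon)^{3/2}$ iterations and $(b/\epsilon)^{1/2}$ metrics, up to the same logarithm. On $\mathcal F_n$, in the dimensions of Theorem 2, an error of $O(\ln n/N)$ requires $K=\Omega(N/\ln^2n)$. Thus the frequent reweighting used by area-convex methods is necessary in this oracle model, up to logarithmic factors.

## 6. Conclusions

For two-stage programs with a budget constraint and bounded prices, we determined the value of changing the smoothing metric. In dimension at least $32K(N+1)(N+2)$, the best deterministic error with $N$ rounds and $K$ quadratic metrics is of order $1/\sqrt{KN}$, up to one logarithmic factor. The RSL method attains the upper bound with one master subproblem per iteration.

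The lower bound concerns the class $\mathcal F_n$, and we do not claim that its hard instances are networks of the form (1). It does not cover randomized methods or non-quadratic prox-functions, and the exact logarithmic factor remains undetermined. The constants have not been optimized, and the method has not been tested numerically.

## Appendix A

**Proof of Lemma 1.** (a) Let $x\in X$ satisfy $f(x)\le\ell$. Then $x\in X_0'$, and $h(y_k,x)\le\ell$ for every $k$. By induction, $x$ belongs to every set $\underline X_k$ that is formed. An empty $\underline X_k$ therefore implies $f^*>\ell$.

(b) The optimality conditions for $x_0$ and $x_k$ give $\overline X_0=X$ and $\underline X_k\subseteq\overline X_k$. Moreover, $\underline X_k\subseteq X_{k-1}'\subseteq\overline X_{k-1}$. If $a=k-1$, this proves the assertion. Otherwise iteration $k-1$ has the same value of $a$, and its Step 4 gives $X_{k-1}'\subseteq\overline X_a$.

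(c) Put $\Delta_0=f(p)-\mathrm{lb}$. After Step 2 the gap is $\lambda\Delta_0$. After Step 3a it is at most $(1-\lambda+\lambda\theta)\Delta_0$. The other two exits occur only when a point of $Y$ has $\ell_\infty$ norm larger than $\tilde G$. $\square$

**Proof of Lemma 2.** (a) The bounds on $\omega$ follow from $1\le nz_j\le n+1$ and $\sum_jz_j\le2$. Using $\ln t\ge1-1/t$, the $j$-th term of the Bregman distance satisfies
$$2(r_j')^2\ln\frac{r_j'}{r_j}-(r_j')^2+r_j^2\ge(r_j'-r_j)^2.$$

(b) Use $x'-x=2r\circ(r'-r)+(r'-r)^2$ and the Cauchy–Schwarz inequality.

(c) The first two bounds hold because every column sum of $|A|$ is at most 1. For the same reason, the Cauchy–Schwarz inequality gives
$$\sum_i|A_{ij}|\,|y_i'-y_i|\le e_j.$$
This proves the third bound. The fourth follows from it and $|(y_i')^2-y_i^2|\le2|y_i'-y_i|$. $\square$
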